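# Universal calibration with the memory of a few forecasts: Private randomization against reactive sources

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much memory is needed to forecast a sequence over $n$ outcomes in a calibrated way. The source may remember the entire past and may see each forecast before choosing the outcome. We construct a randomized finite automaton with $O(n\log(n/\varepsilon))$ bits of memory whose long-run weak calibration error is at most $\varepsilon$ against every such source, provided that its state and coin tosses are private. This is the order of memory needed to write down one forecast, and it is optimal up to a constant factor for $\varepsilon\le(2n)^{-4}$. The price is time: our bound on the transient is doubly exponential in $n$. Given a clock, the error can be driven to zero with $O(n)$ integer registers whose length grows arbitrarily slowly. In repeated games, we obtain $\varepsilon$-approachability of approachable convex sets with memory independent of the payoff dimension. We also show that, in every two-player game with smoothed best responses, pairing our forecast with a tracking forecast keeps play near the Nash equilibria of the smoothed game at all but a vanishing fraction of stages.

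**Keywords** Calibration · Forecasting · Bounded memory · Leaky forecasts · Approachability · Learning in games

## 1 Introduction

A forecaster is calibrated if, over the stages at which it announced approximately $p$, the outcomes have frequency approximately $p$. In many applications the outcomes respond to the announcement. Drivers read a traffic forecast before choosing a route. In a repeated game, a quickly adapting opponent learns what a slower player currently expects. We call a source *reactive* if it may see the current forecast before producing the outcome.

Calibration with respect to Lipschitz test functions, known as weak calibration, is possible against all reactive sources (Kakade & Foster, 2004; Foster & Hart, 2018). This is a demanding property. If the outcome is drawn from $g(f)$ whenever $f$ is announced, with $g$ continuous, then the forecaster must find the fixed points of $g$. For this reason the property leads to Nash equilibria in games, while ordinary calibration leads to correlated equilibria (Foster & Vohra, 1997). The standard construction keeps an error count for each point of a grid on the simplex, so its memory is exponential in the number of outcomes.

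Mannor, Shamma, and Arslan (2007) proposed giving up universality to save memory. Their *tracking forecast* is a recency-weighted average and stores only the current forecast. They proved that it is weakly calibrated on binary sequences, and on sources that have a slowly moving hidden state and react to the forecast through a contraction. They also showed that it fails on three outcomes. They closed by asking whether an efficient scheme can be weakly calibrated against all sources, and how much memory a universal scheme requires.

We answer the memory question for privately randomized schemes. Our main result is that $O(n\log(n/\varepsilon))$ bits suffice for long-run error $\varepsilon$ against **every** reactive source. The expected work per stage is polynomial in $n$ and $\log(1/\varepsilon)$. For $\varepsilon\le(2n)^{-4}$, this order of memory is already necessary for i.i.d. sources. In that range, universality costs only a constant factor in memory.

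Two restrictions should be kept in mind. The source knows the scheme and sees its forecasts, but it cannot read the scheme's state or coins. Also, our bound on the time needed to reach error $2\varepsilon$ is $\exp((n/\varepsilon)^{O(n)})$, so we do not propose the scheme for practical use.

The construction has two parts. The first is a *selection rule*, which reads a fixed list of forecast–outcome pairs and picks out a sparse sublist that is calibrated on average. Since it may skip almost everything, it needs to watch only one small region of the simplex. The second part turns any selection rule into a forecaster. The forecaster follows a fixed tour of a grid, holds each point much longer than the previous one, and restarts at random. The holding times are arranged so that the selected points occupy almost all of the time. The source cannot respond differently to a point used for gathering data and a point being scored, because it is not told which is which.

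### 1.1 Outline of the paper

Section 2 defines sources, calibration errors and memory. Section 3 reviews earlier schemes, presents ours, and proves the upper and lower bounds. It then treats vanishing error and strong calibration. Section 4 gives the consequences for repeated games. Two standard tools, a rounding lemma and a martingale estimate, are proved in the Appendix.

**Notation:**

- $\Delta$ is the probability simplex in $\mathbb R^n$, with $n\ge2$. Outcomes are identified with its vertices.
- $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of absolute values. The diameter of $\Delta$ is $\sqrt2$.
- $\Delta_r=\{q\in\Delta: rq\in\mathbb Z^n\}$. It has $|\Delta_r|=\binom{r+n-1}{n-1}\le(r+1)^n$ points.
- $\pi^r_c$ is the distribution on $\Delta_r$ obtained by randomly rounding $c\in\Delta$ as in Appendix A.
- Constants in $O(\cdot)$ are absolute, except in Section 4.2.

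## 2 Forecasts and reactive sources

### 2.1 The forecasting set-up

At stage $k=0,1,\dots$ the forecaster announces $f(k)\in\Delta$, and then the outcome $x(k)$ is revealed.

**Definition 2.1.** A **reactive source** is a sequence of measurable maps
$$x(k)=\Psi_k\big(f(0),\dots,f(k);\,x(0),\dots,x(k-1);\,\omega\big),$$
where the random element $\omega$ is independent of the forecaster's coins.

This is the "leaky" setting of Foster and Hart (2018). It includes all fixed sequences. It also includes the bounded rate sources of Mannor et al. (2007), even with their rate and contraction assumptions removed.

### 2.2 Calibration errors

Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions $w:\Delta\to[-1,1]$. The *weak calibration error* after $K$ stages is
$$e(K)=\sup_{w\in \mathrm{Lip}}\Big|\frac1K\sum_{k<K}w(f(k))\,(x(k)-f(k))\Big|.$$
If $e(K)\to0$, then by scaling the error vanishes for every Lipschitz test function.

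The *strong calibration error* is
$$\bar e(K)=\frac1K\sum_{q}\Big\|\sum_{k<K:\,f(k)=q}(x(k)-q)\Big\|_1 .$$
It bounds the error for every test function with values in $[-1,1]$, including indicators. In particular, $e(K)\le\bar e(K)$.

For a finitely supported array $Z$ indexed by forecast–outcome pairs, put
$$\operatorname{err}(Z)=\sup_{w\in\mathrm{Lip}}\Big|\sum_{q,y}Z(q,y)\,w(q)(y-q)\Big| .$$
This is a seminorm, and $\operatorname{err}(Z)\le\sqrt2\,\|Z\|_1$. If $Z$ counts the pairs seen in the first $K$ stages, then $\operatorname{err}(Z)=Ke(K)$. We write $\delta_{q,y}$ for the array with a single $1$ at $(q,y)$.

### 2.3 Memory

We use the state-space form of Mannor et al. (2007),
$$f(k)=H(z(k),k),\qquad z(k+1)=G(z(k),x(k),k).$$
The maps may use private coins, drawn afresh at each stage. A random value needed at a later stage must therefore be stored in $z$. A scheme has **$m$ bits of memory** if $z(k)$ always lies in a fixed set of at most $2^m$ states. It is **time-invariant** if $G$ and $H$ do not depend on $k$.

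## 3 Calibration with small memory

Section 3.1 discusses earlier work. The scheme is presented in Section 3.2 and analyzed in Section 3.3. Section 3.4 proves the lower bound, and Sections 3.5 and 3.6 give two variants.

### 3.1 The memory of earlier schemes

The schemes known to be calibrated against reactive sources keep either a table indexed by a grid or a long record of past play (Kakade & Foster, 2004; Vovk, Takemura, & Shafer, 2005; Foster & Hart, 2018). For small $\varepsilon$, such a grid has $(1/\varepsilon)^{\Omega(n)}$ points.

Abernethy and Mannor (2011) asked for efficient calibration beyond two outcomes. Peng (2025) and Fishelson, Golowich, Mohri, and Schneider (2025) removed the grid by choosing at random among averages taken on different time scales. Peng's scheme keeps $\varepsilon^{-2}\log n$ such averages. Fishelson and Mohri (2026) improved the number of stages needed to $n^{O(1/\varepsilon)}$. These schemes have much better time bounds than ours, but their guarantees require the realized forecast to be hidden from the source.

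Hazan and Kakade (2012) showed that reaching small weak calibration error in total time polynomial in $n$ and $1/\varepsilon$ would imply $\mathrm{PPAD}\subseteq\mathrm{RP}$. That result does not restrict memory or work per stage.

Several of our ingredients have known origins.

- The use of Brouwer's theorem with randomized rounding follows Kakade and Foster (2004).
- The squared-norm argument in Section 3.3.1 is Blackwell's (1956).
- Acting with probability inversely proportional to the square of a counter is the idea of the Big Match strategy of Blackwell and Ferguson (1968).
- Private memory is known to help in the Big Match (Hansen, Ibsen-Jensen, & Koucký, 2016; Hansen, Ibsen-Jensen, & Neyman, 2025).
- Offsetting a small survival probability by a large weight is the "Russian roulette" of Monte Carlo methods. Replacing long counters by rare events appears in Morris (1978).

The new steps are the local selection rule (Lemma 3.1) and the reduction from reactive sources to fixed sequences (Lemma 3.2).

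### 3.2 Probing forecasts

Fix $0<\varepsilon\le1$ and set
$$M=\lceil100/\varepsilon^2\rceil,\qquad r=nM,\qquad R=2rn^2M,\qquad N=|\Delta_r|,$$
$$V=2M|\Delta_R|,\qquad B=VM^2,\qquad W=4MB,\qquad L=VWN .$$
Note that $\log L=O(n\log(n/\varepsilon))$. Write $\pi_c$ for $\pi_c^r$.

**The tour:** A *sweep* lists the $N$ points of $\Delta_r$ in lexicographic order. A *window* consists of $W$ sweeps. The *tour* $q_1,\dots,q_L$ consists of $V$ windows. Put $q_0=q_1$.

**The selection rule:** The rule reads outcomes $y_1,\dots,y_L$, one for each position of the tour. Before reading $y_j$, it decides whether to select position $j$. We write $b_j=1$ if it does and $b_j=0$ otherwise.

The rule first draws a *center* $c$ uniformly from $\Delta_R$. It groups its selections into consecutive *batches* of $M$. It maintains the sum $d$ of $y_j-c$ over the current batch, and resets $d$ to zero when a batch is complete. Thus $|d|\le\sqrt2M$.

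At the start of each window it sets a counter $h$ to $B$. A sweep is *active* if no earlier sweep of the same window contained a selection. In each active sweep the rule does the following.

1. At the start of the sweep, draw $Q\sim\pi_c$. Independently, toss a coin with success probability
$$a(h)=\frac{M^2-1}{h^2-1}.$$
2. When the sweep reaches $Q$, select that position if and only if the coin succeeded. In either case, read the outcome $y$ there and compute
$$\xi=\frac{\langle d,\,y-c\rangle}{4M}-\frac1M\in[-1,1].$$
3. Increase $h$ by one with probability $(1+\xi)/2$, and otherwise decrease it by one. Then, if the position was selected, add it to the current batch.

All other positions are ignored. Since $a(M)=1$, every active sweep starts with $h\ge M$. Hence $a(h)$ is always a valid probability.

**The probing forecast:** Fix an integer $D\ge1$, which only slows the scheme down. Play is divided into *episodes*, and episodes into *rounds* $0,1,\dots$. Throughout round $j$ the forecast is $q_j$. After each outcome, an independent coin ends the round with probability $1/T_j$, where
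$$T_0=D,\qquad T_j=D\,L^{\,j-1}\quad(1\le j\le L).$$

An episode starts a fresh copy of the selection rule and plays round $0$. Then, for $j=1,\dots,L$, it obtains $b_j$ from the rule and tosses a private *probe coin* with success probability $1/L$.

- If the coin succeeds, round $j$ is played as a *probe*. Its last outcome is given to the rule as $y_j$, and the episode continues.
- If the coin fails and $b_j=1$, round $j$ is played and then the episode ends.
- If the coin fails and $b_j=0$, the episode ends without playing round $j$.

An episode also ends after round $L$. The next episode starts immediately.

**Theorem 3.1.** *The probing forecast with $D=1$ has the following properties.*

1. *Against every reactive source,*
$$\limsup_{K\to\infty}e(K)\le\varepsilon\quad\text{almost surely}.$$
*Moreover, $\mathbb E\,e(K)\le\varepsilon+2C/\sqrt K$ for all $K\ge 1$, where $C=24\sqrt{nN}\,L^L=\exp((n/\varepsilon)^{O(n)})$.*
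2. *It is time-invariant. Its state consists of $4n+O(1)$ integer registers with $O(n\log(n/\varepsilon))$ bits in total.*
3. *Using fair coins, each stage can be executed in $O(n\log(n/\varepsilon))$ bits of work space and in expected time polynomial in $n$ and $\log(1/\varepsilon)$.*

### 3.3 Proof of Theorem 3.1

We first analyze the selection rule on a fixed sequence. We then show that one episode against a reactive source reproduces this analysis in expectation. Finally, we sum over episodes.

#### 3.3.1 Fixed sequences

**Lemma 3.1.** *Fix any outcomes $y_1,\dots,y_L$. Let $S=\sum_jb_j$ and $s=\mathbb E S$. Then*
$$s\ge M\qquad\text{and}\qquad \mathbb E\operatorname{err}\Big(\sum_{j=1}^Lb_j\delta_{q_j,y_j}\Big)\le\frac{8s}{\sqrt M}.$$

**Proof:**

*Step 1: The rule makes enough selections.* Fix a window. Let $g_t(q)$ be the outcome at the point $q$ in its $t$-th sweep, and let $g=W^{-1}\sum_tg_t$. By Lemma A.2, there is a point $c^*\in\Delta_R$ with
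$$\Big|\sum_q\pi_{c^*}(q)g(q)-c^*\Big|\le\frac1M. \tag{1}$$
This point depends only on the fixed sequence.

Condition on $c=c^*$ and on the rule's history before the window. Consider the walk that updates $h$ in all $W$ sweeps, with $d$ frozen at its initial value. It agrees with the actual counter through the last active sweep. Its increments are independent and equal to $\pm1$. By (1), their sum has mean
$$W\Big(\frac{\langle d,\ \sum_q\pi_{c^*}(q)g(q)-c^*\rangle}{4M}-\frac1M\Big)\le\frac WM\Big(\frac{\sqrt2}4-1\Big)\le-2B .$$
The variance of the sum is at most $W=4MB$. By Chebyshev's inequality, the sum is at most $-B$ with probability at least $1-4M/B\ge1/2$.

On that event the walk goes from $B$ to $0$ or below. It therefore equals $M$ at the start of some sweep. That sweep contains a selection unless an earlier one did.

Each window thus contains a selection with probability at least $1/(2|\Delta_R|)$. Summing over the $V$ windows gives $s\ge M$.

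*Step 2: Selected outcomes have little drift along $d$.* Put $A(h)=(M^2-1)/h$, and let $h'$ be the counter after an update from $h$. Then
$$\mathbb E[A(h)-A(h')\mid h,\xi]=(M^2-1)\Big(\frac1h-\frac{h-\xi}{h^2-1}\Big)=a(h)\Big(\xi-\frac1h\Big). \tag{2}$$

Consider one window. For an active sweep $t$, let $h_t$ be the counter at its start, $\xi_t$ the value computed in it, and $\sigma_t$ the indicator of a selection. Given the past, $\sigma_t$ is independent of $Q$. Since the sequence is fixed, it is also independent of $\xi_t$. By (2),
$$\mathbb E\sum_{t\text{ active}}\sigma_t\Big(\xi_t-\frac1{h_t}\Big)=\mathbb E\sum_{t\text{ active}}a(h_t)\Big(\xi_t-\frac1{h_t}\Big)=\mathbb E\sum_{t\text{ active}}\big(A(h_t)-A(h_{t+1})\big).$$
The active sweeps form an initial segment of the window, and $A$ is positive. The last sum therefore telescopes to at most $A(B)\le1/V$.

Because $h_t\ge M$, we have $\langle d,y-c\rangle\le4M(\xi_t-1/h_t)+8$. Let $d_j$ be the value of $d$ just before position $j$. Summing over all windows and using $s\ge M$,
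$$\mathbb E\sum_jb_j\langle d_j,\,y_j-c\rangle\le4M+8s\le12s. \tag{3}$$

*Step 3: The selected outcomes average to the center.* Let $d^{(1)},\dots,d^{(J)}$ be the final sums of the nonempty batches, including an incomplete last batch. Expanding the squares and using (3),
$$\mathbb E\sum_{i=1}^J|d^{(i)}|^2=\mathbb E\sum_jb_j\big(2\langle d_j,y_j-c\rangle+|y_j-c|^2\big)\le26s .$$
Also, $\mathbb EJ\le s/M+1\le2s/M$. The Cauchy–Schwarz inequality gives
$$\mathbb E\Big|\sum_jb_j(y_j-c)\Big|\le\mathbb E\sum_{i=1}^J|d^{(i)}|\le s\sqrt{52/M}. \tag{4}$$

By Lemma A.1, every selected point satisfies $|q_j-c|\le\sqrt n/r\le1/M$. Hence, for every $w\in\mathrm{Lip}$,
$$\big|w(q_j)(y_j-q_j)-w(c)(y_j-c)\big|\le(\sqrt2+1)/M .$$
Together with (4), this bounds the expected error by $s(\sqrt{52/M}+3/M)$. Since $M\ge100$, that is at most $8s/\sqrt M$. □

#### 3.3.2 Reactive sources

The next lemma holds for any tour and any rule that chooses $b_j$ before reading $y_j$.

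**Lemma 3.2.** *Fix a reactive source. Condition on $\omega$ and on everything before some episode. Let $Z$ count the forecast–outcome pairs in that episode. There is a random sequence $y_0,\dots,y_L$, **independent of the selection rule's coins**, such that*
$$\frac{\mathbb EZ}{D}=\mathbb E\Big[\delta_{q_0,y_0}+\frac1L\sum_{j=1}^L\delta_{q_j,y_j}+\Big(1-\frac1L\Big)\sum_{j=1}^Lb_j\delta_{q_j,y_j}\Big], \tag{5}$$
*where $b_1,\dots,b_L$ are the rule's decisions on $y_1,\dots,y_L$.*

**Proof:**

*Step 1: A reference experiment.* Starting from the given history, play all the rounds $0,\dots,L$ against the source, without ending the episode. Let $Z_j$ be the count array of round $j$, and let $y_j$ be its last outcome. This transcript is a function of the coins that end rounds. It is therefore independent of the rule's coins and of the probe coins.

The source acts only on forecasts and outcomes that it has already seen. So the actual episode can be realized as an initial part of the reference transcript. Round $0$ is always included. Round $j\ge1$ is included exactly when the first $j-1$ probe coins succeed, and either the $j$-th succeeds or $b_j=1$. Averaging over the probe coins gives
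$$\mathbb EZ=\mathbb EZ_0+\sum_{j=1}^LL^{-(j-1)}\,\mathbb E\Big[\Big(\frac1L+\Big(1-\frac1L\Big)b_j\Big)Z_j\Big]. \tag{6}$$

*Step 2: The last outcome represents the whole round.* Let $\mathcal F_j$ be generated by the rule's coins and the reference transcript before round $j$. Then $b_j$ is $\mathcal F_j$-measurable.

The coin that may end a round is tossed after the outcome is chosen. Thus, for each $t\ge1$ and each outcome $y$,
$$\Pr(\text{round $j$ has length $t$ and }y_j=y\mid\mathcal F_j)=\frac1{T_j}\Pr(\text{round $j$ has a $t$-th outcome, equal to }y\mid\mathcal F_j).$$
Summing over $t$ gives
$$\mathbb E[Z_j\mid\mathcal F_j]=T_j\,\mathbb E[\delta_{q_j,y_j}\mid\mathcal F_j].$$
Substitute this in (6). Since $T_0=D$ and $L^{-(j-1)}T_j=D$, we obtain (5). □

By independence, Lemma 3.1 applies conditionally on the reference sequence. Let $\bar s\ge M$ be the expected number of selections. The first two terms in (5) have total mass $2$. Jensen's inequality therefore gives
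$$\operatorname{err}(\mathbb EZ)\le D\Big(2\sqrt2+\Big(1-\frac1L\Big)\frac{8\bar s}{\sqrt M}\Big).$$
On the other hand,
$$\|\mathbb EZ\|_1\ge D\Big(1-\frac1L\Big)\bar s\ge\frac{DM}2 .$$
It follows that, after every history,
$$\operatorname{err}(\mathbb EZ)\le\Big(\frac{4\sqrt2}M+\frac8{\sqrt M}\Big)\|\mathbb EZ\|_1\le\varepsilon\,\|\mathbb EZ\|_1. \tag{7}$$

#### 3.3.3 Long-run error and memory

Define the excess error up to stage $T$ by
$$X(T)=\max_{1\le K\le T}K\,\big(e(K)-\varepsilon\big)^+ .$$
Appendix B deduces from (7) that, for every $D$, every $T$ and every reactive source,
$$\mathbb EX(T)\le C\sqrt{D(D+T)}. \tag{8}$$
For $D=1$, this gives the stated bound on $\mathbb E\,e(K)$. It also gives $\sum_i2^{-i}\,\mathbb EX(2^i)<\infty$, so $2^{-i}X(2^i)\to0$ almost surely. This proves part 1.

The state holds four integer vectors: $Rc$, $rQ$, $rq_j$, and the outcome counts in the current batch. The first and last of these determine $d$. Each entry has $O(\log(n/\varepsilon))$ bits. The state also holds $j\le L$, $h\le B+W$, and a constant number of flags. The time spent in a round is not stored. This proves part 2.

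For part 3, a coin of probability $L^{-(j-1)}$ is simulated by tossing up to $j-1$ coins of probability $1/L$ and stopping at the first failure. This needs a counter of $O(\log L)$ bits and at most two tosses on average.

A uniform point of $\Delta_R$ corresponds to a uniform $(n-1)$-element subset of $\{1,\dots,R+n-1\}$. A sample from $\pi_c$ needs one uniform integer below $R$. All remaining probabilities are ratios of integers with $O(\log L)$ bits. Each of these draws can be made with fair coins by rejection sampling. A stage involves at most one initialization and a bounded number of steps of the rule. □

### 3.4 A matching lower bound

**Theorem 3.2.** *Let $\varepsilon\le1/(4n^3)$. Suppose that a scheme with $m$ bits, possibly randomized and time-varying, satisfies $\limsup_Ke(K)\le\varepsilon$ almost surely for every i.i.d. source. Then*
$$m\ge\frac{n-1}2\log_2\frac1{4n^3\varepsilon}-1 .$$

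**Proof:** Let the outcomes be i.i.d. with mean $\theta$. The functions $w_l(f)=\theta_l-f_l$ belong to $\mathrm{Lip}$, so
$$\frac1K\sum_{k<K}\langle\theta-f(k),\,x(k)-f(k)\rangle\le n\,e(K).$$
By the strong law for bounded martingale differences, replacing $x(k)$ by $\theta$ changes the left side by $o(1)$. Hence $\limsup_KK^{-1}\sum_{k<K}|f(k)-\theta|^2\le n\varepsilon$ almost surely.

Let $O_\theta$ be the open ball of radius $\sqrt{2n\varepsilon}$ about $\theta$. Markov's inequality and Fatou's lemma give
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\Pr\nolimits_\theta\big(f(k)\in O_\theta\big)\ge\frac12. \tag{9}$$

Take $u=\lfloor1/(2\sqrt{n\varepsilon})\rfloor$. Distinct points of $\Delta_u$ are at least $\sqrt2/u$ apart, so their balls are disjoint. Thus, at every stage,
$$\sum_{\theta\in\Delta_u}\Pr\nolimits_\theta\big(f(k)\in O_\theta\big)\le\sum_z\sum_{\theta\in\Delta_u}\Pr\big(H(z,k)\in O_\theta\big)\le2^m .$$
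With (9), this gives $2^m\ge|\Delta_u|/2$. Finally,
$$|\Delta_u|\ge\big((u+1)/n\big)^{n-1}\ge(4n^3\varepsilon)^{-(n-1)/2}.\qquad\square$$

If $\varepsilon\le(2n)^{-4}$, then $4n^3\varepsilon\le\varepsilon^{1/4}/2$. Theorems 3.1 and 3.2 then give the following.

**Corollary 3.1.** *For $\varepsilon\le(2n)^{-4}$, the least memory with which a privately randomized scheme achieves $\limsup_K e(K)\le\varepsilon$ almost surely is $\Theta(n\log(1/\varepsilon))$ bits. This holds for the class of i.i.d. sources, for the class of all reactive sources, and for every class in between.*

### 3.5 Vanishing error

By Theorem 3.2, no fixed number of bits gives vanishing error for all sources. Any unbounded amount is enough if $G$ and $H$ may use the stage number, which is not charged as memory.

**Theorem 3.3.** *Let $\mu(k)\ge0$ be nondecreasing and unbounded. There is a time-varying, privately randomized scheme with $4n+O(1)$ integer registers, holding at most $O(n\log n)+\mu(k)$ bits at stage $k$, such that $e(K)\to0$ almost surely against every reactive source.*

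**Proof:** Divide time into consecutive periods $i=1,2,\dots$ of length $2^i$. In period $i$, run a fresh probing forecast with accuracy $\varepsilon_i$ and with $D_i=\lceil2^i/i^6\rceil$. Let $\varepsilon_i$ start at $1$ and tend to zero slowly enough that the memory bound holds and $C(n,\varepsilon_i)\le i$ for all large $i$.

Let $X_i$ be the excess error within period $i$. By (8), $\mathbb EX_i=O(2^i/i^2)$ for large $i$. Hence $\sum_i2^{-i}X_i<\infty$ almost surely. If the first $K$ stages end in period $i$, then subadditivity of $\operatorname{err}$ gives
$$Ke(K)\le\sum_{l\le i}\big(\varepsilon_l2^l+X_l\big)=o(2^i)=o(K).\qquad\square$$

Each stage of period $i$ ends a round with probability at most $1/D_i$. So this scheme rarely changes its forecast:
$$\sum_{k\text{ in period }i}\Pr\big(f(k+1)\ne f(k)\big)\le1+i^6. \tag{10}$$

### 3.6 Strong calibration

Strong calibration is impossible if the source sees the announced forecast, since it can always choose a least likely outcome. It becomes possible once a final rounding step is hidden. We use the conversion of Kakade and Foster (2004).

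**Corollary 3.2.** *There is a time-invariant, privately randomized scheme with $O(n\log(n/\varepsilon))$ bits such that $\limsup_K\bar e(K)\le\varepsilon$ almost surely against every source that sees past forecasts and outcomes, but not the current forecast.*

**Proof:** Put $v=\lceil2n/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/(4vn^3)$. Run the probing forecast $f(k)$ with accuracy $\varepsilon'$, and announce $\tilde f(k)\sim\pi^v_{f(k)}$. The source, together with the rounding coins, is a reactive source for $f$. Theorem 3.1 therefore applies to $f$.

We have $\|\tilde f(k)-f(k)\|_1\le n/v\le\varepsilon/2$. The current rounding coin is independent of the past and of $x(k)$. By the martingale strong law, the strong error of $\tilde f$ is almost surely at most
$$\frac\varepsilon2+\sum_{l=1}^n\sum_{q\in\Delta_v}\Big|\frac1K\sum_{k<K}\pi^v_{f(k)}(q)\,\big(x_l(k)-f_l(k)\big)\Big|+o(1).$$

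For each $l$, choose signs to remove the absolute values. The sum over $q$ is then one coordinate of the error for a test function $w(f)=\sum_q\pm\pi_f^v(q)$. By Lemma A.1, $w/(2vn^{3/2})\in\mathrm{Lip}$. The double sum thus has limit superior at most $2vn^{5/2}\varepsilon'\le\varepsilon/2$. □

Since $e(K)\le\bar e(K)$, this order of memory is also optimal for $\varepsilon\le(2n)^{-4}$.

## 4 Probing forecasts in repeated games

Two players now move simultaneously, observe past moves, and keep their states and coins private. Section 4.1 gives a guarantee against arbitrary opponents. Section 4.2 considers an opponent who uses a tracking forecast.

### 4.1 Arbitrary opponents

Suppose that the player has finitely many moves and the opponent has $n$. Let $u(a,y)\in\mathbb R^d$ be a vector payoff, extended bilinearly, with $\|u(a,y)\|\le1$ in some norm. By Blackwell (1956), a closed convex set $\mathcal C$ is approachable if and only if for every $q\in\Delta$ there is a mixed move $p(q)$ with $u(p(q),q)\in\mathcal C$.

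**Corollary 4.1.** *If the closed convex set $\mathcal C$ is approachable, then a randomized automaton with $O(n\log(n/\varepsilon))$ bits of private state ensures*
$$\limsup_{K\to\infty}\operatorname{dist}\Big(\frac1K\sum_{k<K}u(a(k),x(k)),\ \mathcal C\Big)\le\varepsilon$$
*almost surely against every opponent. The memory does not depend on $d$, $u$ or $\mathcal C$.*

**Proof:** We use the known reduction to calibration (see Perchet, 2014). Play $a(k)\sim p(\tilde f(k))$, with $\tilde f$ as in Corollary 3.2. The map $p$ is part of the automaton's fixed output function.

By the martingale strong law, the average payoff is within $o(1)$ of the average of $u(p(\tilde f(k)),x(k))$. Group the stages by the value of $\tilde f(k)$. This shows that the latter average is within $\bar e(K)$ of the average of $u(p(\tilde f(k)),\tilde f(k))$, which lies in $\mathcal C$. □

Lehrer and Solan (2009) showed that approximate approachability is possible with bounded memory. The point of Corollary 4.1 is the size of the bound.

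For example, consider an $n\times n$ game with payoffs in $[0,1]$. Let $u$ list the gains from all maps that replace moves by other moves. Use the maximum norm, and let $\mathcal C$ be the negative orthant. A pure best response satisfies Blackwell's condition.

We obtain long-run swap regret at most $\varepsilon$ with $O(n\log(n/\varepsilon))$ bits. Regret matching, by comparison, keeps $n(n-1)$ counters (Hart & Mas-Colell, 2000). If both players use the automaton, then almost surely every limit point of their empirical joint play is an $\varepsilon$-correlated equilibrium.

### 4.2 Faster opponents and Nash equilibrium

Let each player have $n$ moves. Add $\tau>0$ times the entropy of a player's mixed move to that player's payoff. The best responses $\beta_1,\beta_2:\Delta\to\Delta$ are then logit maps, and so they are Lipschitz. The Nash equilibria of this smoothed game form the set
$$\mathcal N=\{(p_1,p_2):\ p_1=\beta_1(p_2),\ p_2=\beta_2(p_1)\}.$$
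Each of them is a $(\tau\ln n)$-equilibrium of the original game.

Player $i$ draws the move $a_i(k)$ from $p_i(k)$. Player 1 uses the tracking rule of Mannor et al. (2007):
$$p_1(k)=\beta_1(g(k)),\qquad g(k+1)=g(k)+\alpha_k\big(a_2(k)-g(k)\big),\qquad\alpha_k=(k+1)^{-\rho}.$$
Player 2 computes a forecast $f(k)$ of $a_1(k)$ by the scheme constructed in Theorem 3.3, and plays $p_2(k)=\beta_2(f(k))$. Neither forecasting rule depends on the payoffs, and no forecast is shared.

**Theorem 4.1.** *For every such game, every $\tau>0$ and every $0<\rho<1$, almost surely*
$$\frac1K\sum_{k<K}\Big(|g(k)-p_2(k)|+|f(k)-p_1(k)|+\operatorname{dist}\big((p_1(k),p_2(k)),\mathcal N\big)\Big)\to0 .$$

**Proof:**

*Step 1: The fast player learns the slow player's strategy.* Let $v_k=\mathbb E|g(k)-p_2(k)|^2$ and $\chi_k=\Pr(f(k+1)\ne f(k))$. We have
$$g(k+1)-p_2(k)=(1-\alpha_k)\big(g(k)-p_2(k)\big)+\alpha_k\big(a_2(k)-p_2(k)\big),$$
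and the last term has conditional mean zero. Since $p_2$ changes only when $f$ does,
$$v_{k+1}\le(1-\alpha_k)v_k+2\alpha_k^2+2\chi_k .$$

Sum this over period $i$, where $\alpha_k$ has order $2^{-\rho i}$. Using (10) and $v_k\le2$, we obtain
$$2^{-i}\sum_{k\text{ in period }i}v_k=O\big(2^{-\rho i}+i^6\,2^{-(1-\rho)i}\big).$$
The right side is summable in $i$. So the time average of $|g(k)-p_2(k)|^2$, and hence that of $|g(k)-p_2(k)|$, tends to zero almost surely.

Put $\Phi=\beta_1\circ\beta_2$. Since $\beta_1$ is Lipschitz, the time average of $|p_1(k)-\Phi(f(k))|$ also tends to zero. In effect, player 1 reacts to the current forecast of player 2.

*Step 2: The slow player finds fixed points.* Player 1, together with the coins used to draw the moves, is a reactive source for $f$. Apply Theorem 3.3 to the Lipschitz test functions $\Phi_l(f)-f_l$, for $l=1,\dots,n$. This gives
$$\frac1K\sum_{k<K}\big\langle\Phi(f(k))-f(k),\ a_1(k)-f(k)\big\rangle\to0 .$$
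The martingale strong law lets us replace $a_1(k)$ by $p_1(k)$. Step 1 then lets us replace $p_1(k)$ by $\Phi(f(k))$. Hence the time average of $|\Phi(f(k))-f(k)|^2$ vanishes, and so does that of $|f(k)-p_1(k)|$.

*Step 3: Equilibrium.* Both best responses are Lipschitz. By Steps 1 and 2, the time average of
$$|p_1(k)-\beta_1(p_2(k))|+|p_2(k)-\beta_2(p_1(k))|$$
tends to zero. This expression is a continuous function on the compact set $\Delta\times\Delta$, and its zero set is $\mathcal N$. The average distance to $\mathcal N$ therefore tends to zero. □

Convergence here is to the equilibrium set, along a set of stages of density one. We do not claim convergence at every stage or to a single equilibrium.

Uncoupled search procedures that reach Nash equilibrium are known (Foster & Young, 2006; Germano & Lugosi, 2007). So are procedures based on a common deterministic calibrated forecast (Kakade & Foster, 2004; Foster & Hart, 2018). In Theorem 4.1, each player keeps $O(n)$ private registers, and player 2 remains weakly calibrated whatever rule player 1 adopts instead.

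## 5 Concluding remarks

Mannor, Shamma, and Arslan described a tradeoff between memory and universality. For privately randomized schemes, judged by their long-run error at accuracy $\varepsilon\le(2n)^{-4}$, this tradeoff is at most a constant factor. The order of memory needed for i.i.d. outcomes already suffices against a source with perfect recall that sees every forecast.

The main remaining question concerns time. The probing forecast uses a new time scale for each position of its tour, and this causes the long transient. We do not know whether memory polynomial in $n$ and $\log(1/\varepsilon)$ can be combined with a transient of $(n/\varepsilon)^{O(n)}$ stages against reactive sources. Also, Lemma 3.2 depends on the privacy of the coins, so our upper bounds say nothing about deterministic schemes or about sources that can read the forecaster's state.

## Appendix

### A. Rounding and approximate fixed points

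For $c\in\Delta$, let $s_l=c_1+\dots+c_l$ and $s_0=0$. Let $U$ be uniform on $[0,1)$. Define $\pi_c^r$ as the law of the vector $Q$ with coordinates
$$Q_l=\frac{\lfloor rs_l+U\rfloor-\lfloor rs_{l-1}+U\rfloor}{r}.$$
These coordinates are nonnegative and sum to one, so $Q\in\Delta_r$. If $c\in\Delta_R$, then $Q$ depends on $U$ only through $\lfloor RU\rfloor$.

**Lemma A.1.** *We have $|Q_l-c_l|<1/r$ for every $l$. If $Q$ and $Q'$ are obtained from $c$ and $c'$ with the same $U$, then $\Pr(Q\ne Q')\le rn^{3/2}|c-c'|$. In particular,*
$$\sum_q|\pi_c^r(q)-\pi^r_{c'}(q)|\le2rn^{3/2}|c-c'| .$$

**Proof:** Each number $\lfloor rs_l+U\rfloor-rs_l$ lies in $(U-1,U]$, which gives the first claim. The $l$-th floors for $c$ and $c'$ differ with probability at most $r|s_l-s_l'|\le r\sqrt n\,|c-c'|$. A union bound over $l$ gives the second. □

**Lemma A.2.** *Let $R=2rn^2M$. For every $g:\Delta_r\to\Delta$ there is $c\in\Delta_R$ with $|\sum_q\pi_c^r(q)g(q)-c|\le1/M$.*

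**Proof:** The map $\Gamma(c)=\sum_q\pi_c^r(q)g(q)$ sends $\Delta$ to itself. By Lemma A.1, it is Lipschitz with constant $\sqrt2\,rn^{3/2}$. Brouwer's theorem gives a fixed point. By Lemma A.1 with $R$ in place of $r$, some $c\in\Delta_R$ lies within $\sqrt n/R$ of it. Then
$$|\Gamma(c)-c|\le(\sqrt2\,rn^{3/2}+1)\frac{\sqrt n}R\le\frac{2rn^2}R=\frac1M.\qquad\square$$

### B. Proof of estimate (8)

Let $Z^{(i)}$ be the count array of episode $i$, and let $\ell_i=\|Z^{(i)}\|_1$ be its length. Let $\mathcal G_i$ be generated by $\omega$ and everything before episode $i$. Put $\bar Z^{(i)}=\mathbb E[Z^{(i)}\mid\mathcal G_i]$.

The length $\ell_i$ is at most a sum of $L+1$ geometric variables, each with mean at most $DL^{L-1}$. A geometric variable with mean $t$ has second moment at most $2t^2$. Hence
$$\mathbb E[\ell_i^2\mid\mathcal G_i]\le(3L^LD)^2 .$$

Let $\nu\le T$ be the number of episodes that begin in the first $T$ stages. The event $\{\nu\ge i\}$ belongs to $\mathcal G_i$. Every episode contains a round, and each stage ends a round with conditional probability at most $1/D$. Thus $\mathbb E\nu\le1+T/D$, and
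$$\mathbb E\sum_{i\le\nu}\ell_i^2\le\Lambda^2,\qquad\text{where }\Lambda=3L^L\sqrt{D(D+T)} .$$
In particular, $\ell^*=\max_{i\le\nu}\ell_i$ satisfies $\mathbb E\ell^*\le\Lambda$.

The sums
$$Y_t=\sum_{i\le\min(t,\nu)}\big(Z^{(i)}-\bar Z^{(i)}\big)$$
form a martingale in $\mathbb R^{nN}$. By orthogonality of its increments, $\mathbb E|Y_T|^2\le\Lambda^2$. By Doob's $L^2$ inequality, $Y^*=\max_t\|Y_t\|_1$ satisfies $\mathbb EY^*\le2\sqrt{nN}\,\Lambda$.

For $K\le T$, the first $K$ stages consist of $t\le\nu$ complete episodes and at most $\ell^*$ further stages. The arrays $\bar Z^{(i)}$ are nonnegative, so $\sum_{i\le t}\|\bar Z^{(i)}\|_1\le K+Y^*$. By (7),
$$Ke(K)\le\sum_{i\le t}\operatorname{err}(\bar Z^{(i)})+\sqrt2\,(Y^*+\ell^*)\le\varepsilon K+3Y^*+2\ell^* .$$
Therefore $\mathbb EX(T)\le8\sqrt{nN}\,\Lambda=C\sqrt{D(D+T)}$. □
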